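# Totally Asynchronous Quadratic Programming Without Overshoot: Message Order, Time Reversal, and Sharp Cost Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Totally asynchronous optimization is usually analyzed in a block-maximum norm, which does not reveal whether an interrupted network can be left with a higher cost than it started with. We show that the answer depends on the order in which messages arrive. Consider block gradient projection for a block diagonally dominant quadratic program with contraction factor $q$, arbitrary convex local constraints, and a common initial point. If each link delivers messages in order, then after $c$ communication cycles the cost error is at most $q^{2c}$ times its initial value, regardless of delays and message losses. This bound is attained. Without ordering, the cost error can grow by a factor of order $1/(1-q)$, and this order is exact. The proof shows that subgradients of the cost are propagated by the time reversal of the agents' schedule. For unconstrained problems, it follows without any dominance assumption that all in-order runs are bounded if and only if none ever exceeds its initial cost. We also determine the exact worst-case cost error under independent regularizations and show that vanishing regularization cannot improve on the unregularized worst case.

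## I. Introduction

Networks of robots, sensors, and processors often solve quadratic programs (QPs) over links that are slow, lossy, or jammed. Totally asynchronous algorithms suit these settings because they converge without any bound on delays [2], [3]. The same conditions can also force a network to stop early and act on the values its agents currently hold. The cost of those values then matters more than the limit they would have reached.

Ubl and Hale [1] developed a totally asynchronous QP framework in which each agent updates one block of variables and chooses its own stepsize and regularization. Under block diagonal dominance, they showed that the block-maximum distance to the minimizer shrinks by a factor $q<1$ per communication cycle. They measured the price of regularizing in a different way, through the relative cost error of the limit point, which they bounded for unconstrained problems.

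In this paper, we ask for the relative cost error of the iterates themselves. In particular, can running the algorithm leave a network worse off than not running it? Distance bounds do not settle this. Even without constraints, converting the bound of [1] into a cost bound loses a factor of $Nk_Q$, where $N$ is the number of agents and $k_Q$ is the condition number of the Hessian.

We prove that if no message overtakes a later one on the same link, then the network state $x(k)$ satisfies

$$f(x(k))-f(\hat x)\le q^{2c(k)}\big(f(x(0))-f(\hat x)\big)\quad\text{for all }k. \tag{1}$$

Here $\hat x$ is the constrained minimizer and $c(k)$ is at least the number of completed cycles. In contrast, one out-of-order message can make the cost error larger than its initial value by a factor of order $1/(1-q)$. For unconstrained problems we show that freedom from overshoot is equivalent to stability, for every positive definite Hessian and all stepsizes. We also extend the regularization rule of [1] to set constraints and finite times, and we extend (1) to non-quadratic objectives.

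Existing analyses with delay-independent stepsizes, including [1], [3]–[6], bound distances in maximum norms. In-order delivery is assumed in some of them, e.g., [6]. Analyses based on the cost use stepsizes restricted by a bound on the delays [3, Sec. 7.5], [7], [8], or by a bound on their growth [9]. The energy-norm bounds for linear systems in [10], [11] hold in expectation under random updates and bounded delays. Our bounds are deterministic and involve neither the delays nor the dimension. To the best of our knowledge, neither (1) nor the equivalence between stability and freedom from overshoot has appeared before.

The closest earlier results concern iterations without delays. For a single agent, (1) is the exact rate of Taylor, Hendrickx, and Glineur [12]. For asynchronous Jacobi without communication delays, Wolfson-Pou and Chow [13] paired an $\infty$-norm bound on the error with a $1$-norm bound on the residual.

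We also borrow several ideas. It is classical that reversing a Gauss–Seidel sweep gives its adjoint in the energy inner product [14], and that bounds on an operator and its adjoint in another norm transfer to the inner-product norm [15]. Our nonlinear version of that transfer adapts the slope comparison argument of Daniilidis and Salas [16], and we use the norm construction of Rota and Strang [17]. The new ingredient is a reversal identity that holds with both delays and projections.

Section II states the problems, and Section III establishes the reversal identity. Section IV derives cost bounds for in-order schedules, and Section V treats out-of-order schedules. Section VI studies regularization, and Section VII covers non-quadratic objectives. Section VIII works through an example, and Section IX concludes.

## II. Background and Problem Statement

### A. Quadratic Programming Background

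Agent $i\in[N]:=\{1,\dots,N\}$ controls a block $x^{[i]}\in X_i\subset\mathbb R^{n_i}$ of $x\in\mathbb R^n$. The agents minimize

$$f(x)=\tfrac12x^TQx+r^Tx\quad\text{over }X=X_1\times\cdots\times X_N.$$

For a matrix $M$, we write $M^{[i]}$ for its $i$th block row and $M_{ij}$ for its $(i,j)$ block. The following assumption is in force except in Section VII.

**Assumption 1.** Each $X_i$ is non-empty, closed, and convex, and $Q=Q^T\succ0$. △

Let $\hat x$ be the minimizer of $f$ over $X$, and let $\Delta(x):=f(x)-f(\hat x)$ be the cost error. Let $F$ equal $f$ on $X$ and $+\infty$ elsewhere. For $x\in X$, the subdifferential $\partial F(x)$ consists of the vectors $Qx+r+\nu$ in which each $\nu^{[i]}$ lies in the normal cone of $X_i$ at $x^{[i]}$.

### B. Update Law and Schedules

Agent $i$ chooses a stepsize $\gamma_i>0$ and a regularization $\alpha_i\ge0$. Set $\Gamma=\operatorname{diag}(\gamma_iI_{n_i})$ and $A=\operatorname{diag}(\alpha_iI_{n_i})$.

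A *schedule* specifies an infinite set $K^i$ of update times for each agent. It also specifies times $\tau_i^j(k)\in\{0,\dots,k\}$, with $\tau_i^i(k)=k$ and $\tau_i^j(k)\to\infty$. At time $k$, agent $i$ holds the local copy $x_i(k)$ whose $j$th block is $x^{[j]}(\tau_i^j(k))$. The *network state* $x(k)$ collects the agents' own current blocks.

**Algorithm 1.** Let $x(0)=z\in X$. For $k\in K^i$, set

$$x^{[i]}(k+1)=\Pi_{X_i}\Big[x^{[i]}(k)-\gamma_i\Big(Q^{[i]}x_i(k)+r^{[i]}+\alpha_i\big(x^{[i]}(k)-z^{[i]}\big)\Big)\Big].$$

For $k\notin K^i$, set $x^{[i]}(k+1)=x^{[i]}(k)$. ⋄

This is the algorithm of [1] with all local copies initialized at $z$ and the regularization centered there. The regularization of [1] corresponds to $z=0$. A common initial point is needed for any bound like (1), since incorrect copies could otherwise move the network away from an optimal $x(0)$.

**Definition 1.** A schedule is *in order* if every $\tau_i^j$ is nondecreasing. It has *delay bound* $D\in\{0,1,\dots,\infty\}$ if $k-\tau_i^j(k)\le D$ for all $i,j,k$. ▲

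The value $D=\infty$ imposes no restriction and is our default. In-order schedules allow lost messages and arbitrarily long delays. Agents can enforce ordering without waiting: senders number their messages, and receivers discard any message older than one already received.

**Definition 2.** The number of *rounds* $c(k)$ is the largest $c$ for which there are times $k_i^l\in K^i$ with $k_i^l<k$, for $i\in[N]$ and $1\le l\le c$, such that

$$\tau_i^j(k_i^{l+1})>k_j^l\quad\text{for all }i,j\text{ and all }l<c.\qquad▲$$

In a communication cycle of [1], every agent computes an update that reaches all other agents. For in-order schedules, $c(k)$ is therefore at least the number of completed cycles. The *synchronous* schedule, in which all agents always update and $\tau_i^j(k)=k$, has $c(k)=k$.

Define the $N\times N$ matrix $G$ and the number $q$ by

$$G_{ij}=\|(I-\Gamma Q)_{ij}\|_2,\qquad q=\max_i\sum_jG_{ij}.$$

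Then $q$ is the contraction factor of [1], and the spectral radius of $G$ satisfies $\rho(G)\le q$. Strict block diagonal dominance means that

$$\delta_i:=\lambda_{\min}(Q_{ii})-\sum_{j\ne i}\|Q_{ij}\|_2>0\quad\text{for all }i.$$

Together with $\gamma_i<2/\sum_j\|Q_{ij}\|_2$, it gives $q<1$ [1, Lemma 2]. We assume dominance only where stated, and we use the convention $0^0=1$.

One instance supplies all of our lower bounds.

**Example 1.** For $q\in(0,1)$, take two agents with scalar blocks and

$$Q=\begin{bmatrix}1&-q\\-q&1\end{bmatrix},\qquad r=(1-q)\begin{bmatrix}1\\1\end{bmatrix},\qquad X=\mathbb R^2,\qquad z=0.$$

Then $z-\hat x=(1,1)^T$ and $\Delta(z)=1-q$. With $\gamma_1=\gamma_2=1$, the contraction factor and $\rho(G)$ both equal $q$.

### C. Problem Statements

**Problem 1.** Determine the worst-case relative cost error $\Delta(x(k))/\Delta(z)$ of Algorithm 1 with $A=0$, and determine when it can exceed one. ⋄

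**Problem 2.** Determine the worst-case relative cost error under independently chosen regularizations, and decide whether regularizing can reduce it. ⋄

## III. Time Reversal of Asynchronous Schedules

We first describe a finite part of an in-order schedule in a form that treats sending and receiving symmetrically. Fix a delay bound $D$.

**Definition 3.** A *pattern* $P$ of length $k$ is a set of *events* $E\subset[N]\times\{0,\dots,k-1\}$ with a relation $\prec$ on $E$ such that:

- **(P1)** If $(j,s)\prec(i,t)$, then $s<t$. Moreover, $(j,s)\prec(i,t)$ holds whenever $s<t-D$, and whenever $i=j$ and $s<t$.
- **(P2)** If $(j,s)\prec(i,t)$, then $(j,s')\prec(i,t')$ for all events $(j,s')$ and $(i,t')$ with $s'\le s$ and $t'\ge t$. ▲

We read $b\prec a$ as "$a$ has seen $b$." The relation need not be transitive.

The first $k$ steps of an in-order schedule define a pattern. Its events are the pairs $(i,t)$ with $t\in K^i$ and $t<k$, and $(j,s)\prec(i,t)$ means $s<\tau_i^j(t)$. Conversely, every pattern arises in this way by taking, for $j\neq i$,

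$$\tau_i^j(t)=\max\Big(\{0,\,t-D\}\cup\{s+1:(j,s)\prec(i,t')\text{ for some }t'\le t\}\Big). \tag{2}$$

Write $E_i$ for the events of agent $i$, ordered by time, and $i(a)$ for the agent of event $a$. Let $\operatorname{prev}_j(a)$ be the last $b\in E_j$ with $b\prec a$. Let $\operatorname{next}_j(b)$ be the first $a\in E_j$ with $b\prec a$. Either may be undefined.

The number of rounds depends only on the pattern, and we denote it by $c(P)$. It is the largest $c$ for which there are events $a_i^l\in E_i$, $1\le l\le c$, with $a_j^l\prec a_i^{l+1}$ for all $i,j$ and $l<c$.

Two operations preserve (P1) and (P2).

- The *reversal* $P^R$ moves each event from time $t$ to time $k-1-t$ and reverses $\prec$. It exchanges $\operatorname{prev}$ and $\operatorname{next}$.
- The *concatenation* $PP'$ runs $P$ and then $P'$, with every event of $P'$ seeing every event of $P$.

Reversing or stacking the layers $(a_i^l)_{i\in[N]}$ shows that

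$$c(P^R)=c(P),\qquad c(PP')\ge c(P)+c(P'). \tag{3}$$

Next we replace projections by matrices. For each $i$, fix a set $\mathcal J_i$ of symmetric matrices with $0\preceq J\preceq I$ such that, for all $w,w'$,

$$\Pi_{X_i}[w]-\Pi_{X_i}[w']=J(w-w')\quad\text{for some }J\in\mathcal J_i. \tag{4}$$

If $X_i=\mathbb R^{n_i}$, we take $\mathcal J_i=\{I\}$. In general, the set of all symmetric $J$ with $0\preceq J\preceq I$ works. Indeed, let $d$ be the left side of (4). If $d=0$, take $J=0$. Otherwise, firm nonexpansiveness gives $\langle d,w-w'\rangle\ge\|d\|_2^2$, and we take $J=dd^T/\langle d,w-w'\rangle$.

**Definition 4.** Let $B=I-\Gamma(Q+A)$. A *linear run* of $P$ is a matrix $S$ obtained as follows. Choose $J_a\in\mathcal J_{i(a)}$ for each event $a$. Given $y\in\mathbb R^n$, compute in time order

$$y_a=J_a\Big(\sum_{j=1}^NB_{ij}\,y_{\operatorname{prev}_j(a)}+\gamma_i\alpha_iy^{[i]}\Big),\qquad i=i(a), \tag{5}$$

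using $y^{[j]}$ when $\operatorname{prev}_j(a)$ is undefined. Then $(Sy)^{[i]}$ is the value at the last event of $E_i$, or $y^{[i]}$ if $E_i=\emptyset$. ▲

Differences of states are carried by linear runs of $P$. The next lemma shows that subgradients are carried by transposed linear runs of $P^R$.

**Lemma 1.** Let $P$ be the pattern of the first $k$ steps of an in-order schedule, and let $T:X\to X$ map $z$ to $x(k)$.

(a) For $z,z'\in X$, there is a linear run $S$ of $P$ with $T(z)-T(z')=S(z-z')$.

(b) For $z\in X$ and $\xi\in\partial F(z)$, there is a linear run $R$ of $P^R$ with $R^T\xi\in\partial F(T(z))$.

*Proof:* See Appendix A. ∎

In (b), $F$ is the unregularized cost even when $A\neq0$.

## IV. Cost Bounds for In-Order Schedules

### A. From Distances to Costs

Given a norm $\|\cdot\|$ on $\mathbb R^n$ with dual norm $\|\cdot\|_*$, define the slope of $F$ at $z\in X$ by

$$\sigma(z)=\min\{\|\xi\|_*:\xi\in\partial F(z)\}.$$

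**Lemma 2.** Suppose $T:X\to X$ satisfies $\|T(z)-T(z')\|\le h\|z-z'\|$ and $\sigma(T(z))\le h\,\sigma(z)$ for all $z,z'\in X$. Then $\Delta(T(z))\le h^2\Delta(z)$ for all $z\in X$.

*Proof:* See Appendix B. ∎

The norm does not appear in the conclusion, so no norm-equivalence constant is lost.

**Theorem 1.** Run Algorithm 1 on an in-order schedule with delay bound $D$.

(a) Let $P$ be the pattern of the first $k$ steps. If all linear runs of $P$ and $P^R$ have operator norm at most $h$ in some fixed norm on $\mathbb R^n$, then $\Delta(x(k))\le h^2\Delta(z)$.

(b) Let $A=0$. Suppose there are $C<\infty$ and $\beta\in(0,1]$ such that $\|S\|_2\le C\beta^{c(P)}$ for every linear run $S$ of every pattern $P$ with delay bound $D$. Then $\Delta(x(k))\le\beta^{2c(k)}\Delta(z)$ for all $k$.

*Proof:* For (a), Lemma 1 gives both hypotheses of Lemma 2, because $\|R^T\xi\|_*\le\|R\|\,\|\xi\|_*$.

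For (b), define
$$\|y\|=\sup\beta^{-c(P)}\|Sy\|_2,$$
where the supremum is over all patterns $P$ and their linear runs $S$. The empty pattern is included, so this is a norm lying between $\|y\|_2$ and $C\|y\|_2$. Let $S_1$ be a linear run of $P_1$. Since $A=0$, the product $SS_1$ is a linear run of $P_1P$. Then (3) gives $\|S_1y\|\le\beta^{c(P_1)}\|y\|$. Since reversal preserves the number of rounds, (a) applies with $h=\beta^{c(k)}$. ∎

### B. Block Diagonally Dominant Problems

For weights $\omega_i>0$, let $\|y\|_\omega=\max_i\|y^{[i]}\|_2/\omega_i$. The next lemma is the usual maximum-norm argument [1], [3], applied to linear runs.

**Lemma 3.** Let $\eta\in[0,1]$ and $\beta_i\le\beta\le1$ satisfy

$$\sum_j\|B_{ij}\|_2\,\omega_j\le\beta_i\omega_i\quad\text{and}\quad\gamma_i\alpha_i\le\eta(1-\beta_i)\quad\text{for all }i.$$

Then every linear run $S$ of every pattern $P$ satisfies $\|S\|_\omega\le\eta+(1-\eta)\beta^{c(P)}$.

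*Proof:* See Appendix C. ∎

**Theorem 2.** Let $A=0$ and $\rho(G)\le1$. On every in-order schedule,

$$\Delta(x(k))\le\rho(G)^{2c(k)}\Delta(z)\le q^{2c(k)}\Delta(z)\quad\text{for all }k.$$

In particular, $f(x(k))\le f(z)$ at all times. For every $q\in(0,1)$, both inequalities can hold with equality for all $k$.

*Proof:* The zero pattern of $G$ is symmetric. After a permutation, $G$ is therefore a direct sum of irreducible or $1\times1$ nonnegative matrices. Their Perron vectors form a positive vector $\omega$ with $G\omega\le\rho(G)\omega$. Apply Lemma 3 with $\eta=0$ and $\beta_i=\beta=\rho(G)$, and then apply (3) and Theorem 1(a).

In Example 1, the synchronous schedule with $\gamma_i=1$ gives $x(k)-\hat x=q^k(z-\hat x)$, so equality holds. ∎

Thus, over this class of problems, the worst cost error per round is the same for in-order schedules as for the synchronous one. The bound at time $k$ does not depend on later events, so it remains valid if agents fail or links are jammed permanently.

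### C. Stability Is Equivalent to Freedom From Overshoot

Without constraints, we obtain an exact characterization that requires no dominance.

**Theorem 3.** Let $X=\mathbb R^n$ and $A=0$. Fix any $Q\succ0$, any positive stepsizes, any $D\in\{0,1,\dots,\infty\}$, and any $\beta\in(0,1]$. The following are equivalent.

(i) For every $z$ and every in-order schedule with delay bound $D$, we have $\sup_k\beta^{-c(k)}\|x(k)-\hat x\|_2<\infty$.

(ii) For every $z$ and every such schedule, we have $\Delta(x(k))\le\beta^{2c(k)}\Delta(z)$ for all $k$.

In particular, all such runs are bounded if and only if none ever exceeds its initial cost. If one does exceed it, then the periodic repetition of some pattern makes Algorithm 1 diverge exponentially.

*Proof:* See Appendix D. ∎

Stable linear systems can generally have large transients. Theorem 3 shows that, measured by cost, these iterations have none. For each delay bound, the stepsizes that guarantee boundedness are exactly those that make the algorithm safe to interrupt.

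## V. Cost Bounds for Out-of-Order Schedules

Convergence in [1] does not require ordering, but freedom from overshoot does.

**Theorem 4.** Let $A=0$ and $\rho:=\rho(G)<1$. On every schedule,

$$\Delta(x(k))\le\frac{1+\rho}{1-\rho}\,\Delta(z)\quad\text{for all }k.$$

In Example 1 with $\gamma_i=1$, a single out-of-order message can bring $\Delta(x(k))/\Delta(z)$ arbitrarily close to $q^2/(2(1-q))$.

*Proof:* See Appendix E. ∎

The lower bound exceeds one when $q>\sqrt3-1$. As $q\to1$, the largest possible ratio $\Delta(x(k))/\Delta(z)$ is therefore $\Theta(1/(1-q))$ for general schedules, whereas it is exactly one for in-order schedules. Together, Theorems 2–4 answer Problem 1.

## VI. Regularization and Relative Cost Error

### A. A Sharp Bound Under Set Constraints

**Theorem 5.** Suppose that $\delta_i>0$ and

$$0<\gamma_i\le\frac{2}{\lambda_{\max}(Q_{ii})+\lambda_{\min}(Q_{ii})+2\alpha_i}\quad\text{for all }i. \tag{6}$$

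Define

$$q_A=\max_i\big(1-\gamma_i(\delta_i+\alpha_i)\big),\qquad\eta=\max_i\frac{\alpha_i}{\alpha_i+\delta_i}.$$

On every in-order schedule,

$$\Delta(x(k))\le\Big(\eta+(1-\eta)\,q_A^{c(k)}\Big)^2\Delta(z)\quad\text{for all }k. \tag{7}$$

For every $(q_A,\eta)\in(0,1)\times[0,1)$, some instance attains equality for all $k$.

*Proof:* By (6), $\|B_{ii}\|_2=1-\gamma_i(\lambda_{\min}(Q_{ii})+\alpha_i)$. Hence
$$\beta_i:=\sum_j\|B_{ij}\|_2=1-\gamma_i(\delta_i+\alpha_i),$$
and so $\gamma_i\alpha_i\le\eta(1-\beta_i)$. Lemma 3 with unit weights, (3), and Theorem 1(a) give (7).

For equality, choose $\alpha$ with $\alpha/(1+\alpha)=\eta(1-q_A)$. Use Example 1 with $q=(1+\alpha)q_A<1$, $\alpha_i=\alpha$, and $\gamma_i=1/(1+\alpha)$. This instance has the prescribed values of $q_A$ and $\eta$. On the synchronous schedule, both entries of $x(k)-\hat x$ obey $e(k+1)=q_Ae(k)+\eta(1-q_A)$ with $e(0)=1$. Thus $e(k)=\eta+(1-\eta)q_A^k$. ∎

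Let $z=0\in X$ and $\epsilon\in(0,1)$. Suppose each agent uses the selection rule of [1, Theorem 7],

$$\alpha_i\le\frac{\sqrt\epsilon}{1-\sqrt\epsilon}\,\delta_i.$$

Then $\eta\le\sqrt\epsilon$. The synchronous iteration is a contraction whose fixed point is the regularized constrained minimizer $\hat x_A$. Letting $k\to\infty$ in (7) gives

$$f(\hat x_A)-f(\hat x)\le\epsilon\,|f(\hat x)|.$$

In [1], this guarantee was proved for $X=\mathbb R^n$, and an independent selection rule under set constraints was described as difficult to obtain. The same rule works for every product of closed convex sets containing the origin.

### B. Trade-Off Analysis

Based on simulations, Ubl and Hale suggested that regularizations shrinking to zero might accelerate convergence to $\hat x$. For worst-case relative cost, with the regularization centered at the initial point, they do not.

**Theorem 6.** In Example 1, let the agents use any time-varying regularizations $\alpha_i(k)\ge0$ and any stepsizes $\gamma_i(k)$ satisfying (6) at each time. On the synchronous schedule, $\Delta(x(k))\ge q^{2k}\Delta(z)$ for all $k$.

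*Proof:* Condition (6) reads $\gamma_i(1+\alpha_i)\le1$. With $j\ne i$ and the time arguments of the parameters suppressed, the error $e=x-\hat x$ obeys

$$e^{[i]}(k+1)=\big(1-\gamma_i(1+\alpha_i)\big)e^{[i]}(k)+\gamma_iq\,e^{[j]}(k)+\gamma_i\alpha_i.$$

All coefficients are nonnegative. If both entries of $e(k)$ are at least $q^k$, then
$$e^{[i]}(k+1)\ge q^k\big(1-\gamma_i(1-q)\big)\ge q^{k+1}.$$
By induction, $\Delta(x(k))\ge\frac12(1-q)\|e(k)\|_2^2\ge q^{2k}\Delta(z)$. ∎

By Theorem 2, the unregularized algorithm achieves $q^{2c(k)}$ on every problem with contraction factor $q$ and every in-order schedule. It is therefore worst-case optimal among these schemes. This does not exclude gains from regularizing on particular instances.

## VII. Non-Quadratic Objectives

The reversal identity uses the symmetry of the Hessian, but it does not need the Hessian to be constant.

**Theorem 7.** Let each $X_i$ be non-empty, closed, and convex. Let $f$ be convex and $C^2$ on $\mathbb R^n$, with compact sublevel sets in $X$. Run Algorithm 1 with $A=0$ and with $\nabla^{[i]}f(x_i(k))$ in place of $Q^{[i]}x_i(k)+r^{[i]}$. Suppose that the numbers

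$$G_{ij}:=\sup_{x\in X}\big\|(I-\Gamma\nabla^2f(x))_{ij}\big\|_2$$

are finite and that $\rho(G)\le1$. Then, with $\Delta=f-\min_Xf$, every in-order schedule satisfies $\Delta(x(k))\le\rho(G)^{2c(k)}\Delta(z)$ for all $k$.

*Proof:* See Appendix F. ∎

For example, the asynchronous decentralized gradient method of [5] is this iteration applied to
$$\sum_if_i(x^{[i]})+\frac1{2\gamma}x^T\big((I-W)\otimes I\big)x,$$
where $W$ is a symmetric stochastic matrix. For convex, $L_i$-smooth, $C^2$ losses, the delay-free stepsizes $\gamma<2\min_iW_{ii}/L_i$ of [5] give $G\le W$ entrywise. With set constraints, compact sublevel sets, and in-order delivery, that method therefore never raises this objective above its initial value.

## VIII. Worked Example

We illustrate the results with Example 1. All values come from closed-form expressions.

First, the cost need not decrease monotonically on an in-order schedule. Take $A=0$ and $\gamma_i=1$, and change the initial point so that $z-\hat x=(1,0)^T$. At time $0$, both agents update. At time $1$, only agent 2 updates, using $x^{[1]}(1)$. At time $2$, only agent 1 updates, using $x^{[2]}(1)$. The successive errors are

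$$(1,0),\qquad(0,q),\qquad(0,0),\qquad(q^2,0).$$

The network reaches the minimizer and then leaves it, so Theorem 2 cannot be proved by showing that each step lowers the cost. Here $c(3)=2$ and $\Delta(x(3))=q^4\Delta(z)$, which again attains the bound.

Next, return to $z=0$ and take $q=0.85$, as in the second simulation of [1]. The table gives the relative cost error (7) when regularization reduces the contraction factor by the stated percentage.

| Reduction | 1 round | 5 rounds | 20 rounds | Limit |
|---|---|---|---|---|
| 0% | 0.723 | 0.197 | 0.002 | 0 |
| 5% | 0.735 | 0.264 | 0.073 | 0.067 |
| 15% | 0.761 | 0.398 | 0.293 | 0.292 |

Finally, for $q=0.99$, one out-of-order message can raise the cost error to about $49$ times its initial value, however close the network had come to the minimizer.

## IX. Conclusions

In-order delivery makes asynchronous schedules reversible, and reversal converts contraction in any norm into contraction of the cost with constant one. This gives sharp cost bounds for totally asynchronous gradient projection with independent stepsizes, independent regularizations, and convex set constraints. Without constraints, it also shows that stability and freedom from overshoot are the same property. With constraints, Theorem 1 requires stability of all linear runs. Whether convergence of the algorithm for all choices of constraint sets already rules out overshoot remains open.

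## Appendix A

*Proof of Lemma 1:* Define

$$\varphi_i(x)=B^{[i]}x+\gamma_i\alpha_iz^{[i]}-\gamma_ir^{[i]}.$$

At an event $a\in E_i$, agent $i$ computes $x_a=\Pi_{X_i}[w_a]$, where $w_a$ is $\varphi_i$ evaluated at its local copy. The $j$th block of that copy is $x_{\operatorname{prev}_j(a)}$, read as $z^{[j]}$ when the index is undefined.

For (a), subtract the recursions started from $z$ and $z'$, and apply (4) at each event. The differences satisfy (5) with $y=z-z'$.

For (b), write $\xi=Qz+r+\nu$ and set $w_i^0=z^{[i]}+\gamma_i\nu^{[i]}$. Since $\nu^{[i]}$ is normal to $X_i$ at $z^{[i]}$,

$$\Pi_{X_i}[w_i^0]=z^{[i]},\qquad\varphi_i(z)=w_i^0-\gamma_i\xi^{[i]}.$$

The symmetry of $Q+A$ gives

$$\frac{\gamma_j}{\gamma_i}B_{ij}=(B_{ji})^T. \tag{8}$$

*Step 1: Increments.* For $a\in E_i$, let $s_a=x_a-x_{\operatorname{prev}_i(a)}$ and $u_a=-s_a/\gamma_i$. By (P2), the events of $E_j$ seen by $a$ form an initial segment of $E_j$. Their increments telescope, so

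$$w_a=w_i^0-\gamma_i\xi^{[i]}+\sum_{b\prec a}B_{i,i(b)}s_b. \tag{9}$$

Let $w_a^-$ be $w_{\operatorname{prev}_i(a)}$, or $w_i^0$ if $a$ is first in $E_i$. By (4), we may choose $J_a\in\mathcal J_i$ with $s_a=J_a(w_a-w_a^-)$. Put $p_a=-(w_a-w_a^-)/\gamma_i$.

By (P2), $a$ sees every event seen by the previous event of agent $i$. This is where in-order delivery is used. The events seen for the first time are those $b$ with $\operatorname{next}_i(b)=a$. Hence (8) and (9) give

$$u_a=J_ap_a,\qquad p_a=\mathbf 1[a\text{ is first in }E_i]\,\xi^{[i]}+\sum_{b:\ \operatorname{next}_i(b)=a}(B_{i(b),i})^Tu_b. \tag{10}$$

*Step 2: A subgradient at the final state.* Let $x'=T(z)$. Let $w_i^*$ be the value of $w_a$ at the last event of $E_i$, or $w_i^0$ if $E_i=\emptyset$. Then $x'^{[i]}=\Pi_{X_i}[w_i^*]$, so the blocks

$$\xi'^{[i]}:=Q^{[i]}x'+r^{[i]}+(w_i^*-x'^{[i]})/\gamma_i$$

define a vector $\xi'\in\partial F(x')$. By the definition of $\varphi_i$,

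$$\gamma_i\xi'^{[i]}=w_i^*-\varphi_i(x')-\gamma_i\alpha_i(x'^{[i]}-z^{[i]}).$$

We also have

$$x'^{[i]}-z^{[i]}=\sum_{b\in E_i}s_b,\qquad\varphi_i(x')=w_i^0-\gamma_i\xi^{[i]}+\sum_{b\in E}B_{i,i(b)}s_b.$$

Substitute these expressions and use (8) and (9). The events that agent $i$ has seen cancel, leaving

$$\xi'^{[i]}=\mathbf 1[E_i=\emptyset]\,\xi^{[i]}+\sum_{b:\ \operatorname{next}_i(b)\text{ undefined}}(B_{i(b),i})^Tu_b+\gamma_i\alpha_i\sum_{b\in E_i}u_b. \tag{11}$$

*Step 3: Pairing with the reversed run.* Let $R$ be the linear run of $P^R$ that uses the same matrices $J_a$. On input $y$, it computes $y_b=J_bv_b$, where

$$v_b=\sum_jB_{i(b),j}\,y_{\operatorname{next}_j(b)}+\gamma_{i(b)}\alpha_{i(b)}y^{[i(b)]}$$

and $y^{[j]}$ is used when $\operatorname{next}_j(b)$ is undefined. Its output $(Ry)^{[i]}$ is the value at the first event of $E_i$, or $y^{[i]}$ if $E_i=\emptyset$.

Each $J_a$ is symmetric, so
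$$\sum_a\langle p_a,y_a\rangle=\sum_b\langle u_b,v_b\rangle.$$
Expand the left side using (10). Both sides contain $\langle u_b,B_{i(b),j}\,y_{\operatorname{next}_j(b)}\rangle$ exactly once for each pair $(b,j)$ for which $\operatorname{next}_j(b)$ is defined. Cancelling these terms gives

$$\sum_{i:\,E_i\ne\emptyset}\langle\xi^{[i]},(Ry)^{[i]}\rangle=\sum_{(b,j):\ \operatorname{next}_j(b)\text{ undefined}}\langle u_b,B_{i(b),j}\,y^{[j]}\rangle+\sum_b\gamma_{i(b)}\alpha_{i(b)}\langle u_b,y^{[i(b)]}\rangle.$$

Add $\sum_{i:\,E_i=\emptyset}\langle\xi^{[i]},y^{[i]}\rangle$ to both sides. By (11), the result is $\langle\xi,Ry\rangle=\langle\xi',y\rangle$. The matrix $R$ does not depend on $y$, so $\xi'=R^T\xi$. ∎

## Appendix B

*Proof of Lemma 2:* Fix $z_0\in X$ and $\theta>h^2$. The function

$$H(z)=\Delta(T(z))-\theta\Delta(z)$$

is continuous. It therefore attains its maximum over the compact set $Z=\{y\in X:f(y)\le f(z_0)\}$ at some point $z$.

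Suppose that $\sigma(z)>0$, and set $s=h^2\sigma(z)/\theta<\sigma(z)$. If $z$ minimized $F+s\|\cdot-z\|$, the subdifferential sum rule would give $\xi\in\partial F(z)$ with $\|\xi\|_*\le s$, which is impossible. Thus some $y\in X$ satisfies $f(z)-f(y)>s\|y-z\|$, and this $y$ lies in $Z$. The subgradient inequality at $T(z)$ gives

$$f(T(z))-f(T(y))\le\sigma(T(z))\,\|T(z)-T(y)\|\le h^2\sigma(z)\|y-z\|<\theta\big(f(z)-f(y)\big).$$

This says that $H(y)>H(z)$, a contradiction.

Hence $\sigma(z)=0$, and so $\sigma(T(z))=0$. Both $z$ and $T(z)$ minimize $F$, which gives $H(z_0)\le H(z)=0$. Letting $\theta$ decrease to $h^2$ completes the proof. ∎

## Appendix C

*Proof of Lemma 3:* Let $\|y\|_\omega\le1$ and $h_l=\eta+(1-\eta)\beta^l$, so that $1=h_0\ge h_1\ge\cdots\ge\eta$. Suppose an event $a\in E_i$ satisfies $\|y_{\operatorname{prev}_j(a)}\|_2\le h_l\omega_j$ for every $j$. Since $\|J_a\|_2\le1$, (5) gives

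$$\frac{\|y_a\|_2}{\omega_i}\le\beta_ih_l+\eta(1-\beta_i)=\eta+\beta_i(h_l-\eta)\le h_{l+1}. \tag{12}$$

Induction on time, using (12) with $l=0$, shows that $\|y_a\|_2\le h_1\omega_{i(a)}$ for every event. This settles the case $c(P)=0$.

Otherwise, take events $a_i^l$ as in the definition of $c(P)$. We claim that $\|y_a\|_2\le h_l\omega_i$ for every $a\in E_i$ at or after $a_i^l$. The case $l=1$ was just proved. If $a$ is at or after $a_i^{l+1}$, then (P2) shows that $\operatorname{prev}_j(a)$ is at or after $a_j^l$ for every $j$. The claim for $l+1$ then follows from (12). Apply the claim with $l=c(P)$ to the last event of each agent. ∎

## Appendix D

*Proof of Theorem 3:* Write $\|e\|_Q^2=e^TQe$. Here $\Delta(x)=\frac12\|x-\hat x\|_Q^2$, so (ii) implies (i).

Since $\mathcal J_i=\{I\}$, each pattern $P$ has a unique linear run $S_P$, and $T(z)-\hat x=S_P(z-\hat x)$. Since $\partial F(x)=\{Q(x-\hat x)\}$, Lemma 1(b) becomes

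$$QS_P=(S_{P^R})^TQ.$$

Thus $S_{P^R}$ is the adjoint of $S_P$ in the $Q$-inner product. The linear run $S_{P^R}S_P$ of $PP^R$ therefore has an eigenvector $v\ne0$ with eigenvalue $\lambda=\|S_P\|_Q^2$.

Suppose that (ii) fails. Then some pattern $P$ has $\|S_P\|_Q>\beta^{c(P)}$. We first arrange that every agent has an event in $P$.

If some agent has none, then $c(P)=0$ and $\lambda>1$. Each such agent $j$ has $\lambda v^{[j]}=v^{[j]}$, so $v^{[j]}=0$. Let $P_0$ be the pattern of length one in which exactly these agents update. It leaves the nonzero blocks of $v$ unchanged, so $S_{P_0}v\ne0$. The pattern $(PP^R)^mP_0$ involves every agent and maps $v$ to $\lambda^mS_{P_0}v$. For large $m$, its linear run has $Q$-norm greater than one. We may then replace $P$ by this pattern and redefine $v$ and $\lambda$ accordingly.

Now concatenate infinitely many copies of $PP^R$. Formula (2) turns this into an in-order schedule with delay bound $D$. Every agent updates in every period, and each period sees all events of the preceding one, so $\tau_i^j(k)\to\infty$.

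Start at $z=\hat x+v$. After $m$ periods the error is $\lambda^mv$, and (3) gives $c(k)\ge2m\,c(P)$. Hence

$$\beta^{-c(k)}\|x(k)-\hat x\|_2\ge\big(\lambda\beta^{-2c(P)}\big)^m\|v\|_2\to\infty,$$

so (i) fails. For $\beta=1$, this is the claimed exponential divergence. ∎

## Appendix E

*Proof of Theorem 4:* On $\mathbb R^N$, define $\langle u,v\rangle_\gamma=\sum_iu_iv_i/\gamma_i$. For $i\ne j$ we have $G_{ij}/\gamma_i=\|Q_{ij}\|_2$, so $G$ is self-adjoint in this inner product and has norm $\rho$. Since $Q=\Gamma^{-1}(I-B)$, any $e\in\mathbb R^n$ with block norms $m_i=\|e^{[i]}\|_2$ satisfies

$$\big|e^TQe-\|m\|_\gamma^2\big|\le\langle m,Gm\rangle_\gamma. \tag{13}$$

Let $e(k)=x(k)-\hat x$ and $d_i=\|e^{[i]}(0)\|_2$. Let $u$ minimize the positive definite form $\langle u,(I-G)u\rangle_\gamma$ subject to $u\ge d$ entrywise. Increasing any entry of $u$ is feasible, so optimality gives $Gu\le u$. By (13),

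$$(1-\rho)\|u\|_\gamma^2\le\langle u,(I-G)u\rangle_\gamma\le\langle d,(I-G)d\rangle_\gamma\le e(0)^TQe(0). \tag{14}$$

Put $g=\nabla f(\hat x)$. Optimality of $\hat x$ gives $\hat x^{[i]}=\Pi_{X_i}[\hat x^{[i]}-\gamma_ig^{[i]}]$ and $\langle g^{[i]},e^{[i]}(0)\rangle\ge0$.

An update of agent $i$ at time $t$ projects the point $\hat x^{[i]}-\gamma_ig^{[i]}+v$, where $v=B^{[i]}(x_i(t)-\hat x)$. Using $Gu\le u$ and nonexpansiveness of the projection, induction on time gives $\|v\|_2\le u_i$ at every update and $\|e^{[i]}(k)\|_2\le u_i$ for all $k$.

The variational inequality for the projection, tested at $\hat x^{[i]}$, shows that the updated error satisfies

$$\gamma_i\langle g^{[i]},e^{[i]}\rangle+\|e^{[i]}\|_2^2\le\langle v,e^{[i]}\rangle\le\tfrac12u_i^2+\tfrac12\|e^{[i]}\|_2^2.$$

Whether or not agent $i$ has updated by time $k$, it follows that

$$\langle g^{[i]},e^{[i]}(k)\rangle+\frac{\|e^{[i]}(k)\|_2^2}{2\gamma_i}\le\langle g^{[i]},e^{[i]}(0)\rangle+\frac{u_i^2}{2\gamma_i}.$$

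We have $\Delta(x(k))=\langle g,e(k)\rangle+\frac12e(k)^TQe(k)$. Sum the last display over $i$ and apply (13) to $e(k)$, noting that its block norms $m$ satisfy $\langle m,Gm\rangle_\gamma\le\rho\|u\|_\gamma^2$. With (14), this gives

$$\Delta(x(k))\le\langle g,e(0)\rangle+\frac{1+\rho}{2}\|u\|_\gamma^2\le\frac{1+\rho}{1-\rho}\,\Delta(z).$$

For the lower bound, run Example 1 synchronously for $t\ge2$ steps, so that $e(t)=(q^t,q^t)^T$. Let a delayed message carrying $x^{[2]}(0)$ then reach agent 1, so that $\tau_1^2(t)=0$, and let only agent 1 update. This gives $e(t+1)=(q,q^t)^T$, and

$$\frac{\Delta(x(t+1))}{\Delta(z)}=\frac{q^2-2q^{t+2}+q^{2t}}{2(1-q)}\longrightarrow\frac{q^2}{2(1-q)}\quad\text{as }t\to\infty.\qquad∎$$
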